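# CONVEX MISFIT FUNCTIONALS FOR NONLINEAR PARAMETERS IN ELLIPTIC INVERSE PROBLEMS: THE CRITICAL EXPONENTS 1, 3/2 AND 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified output least-squares functional is convex when the unknown parameter $a$ is the coefficient of an elliptic equation, but it need not be convex when the coefficient is a nonlinear function $\sigma(a)$. We ask whether any convex functional can take its place. We consider scalar diffusion in a smooth domain of dimension two or three, with finitely many smooth sources, one of them positive. The derivatives $\sigma'$ and $\sigma''$ do not vanish, and the admissible parameters obey only pointwise bounds, which the smooth true parameter satisfies strictly. We prove that a convex misfit that identifies the parameter and is uniformly stable under $C^s$ perturbations of the data exists above a critical exponent and does not exist below it. The exponent is $1$ if the gradients of the measured solutions span the space almost everywhere, $3/2$ if they do so only together with their Lie brackets, and $2$ otherwise. For two measurements in three dimensions, existence also fails at $s=3/2$. For fewer measurements than dimensions and $1\le s<3/2$, we determine exactly which parameters no convex misfit can distinguish from the true one.

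2020 *Mathematics Subject Classification.* 35R30, 49N45, 49J45, 65J22.

*Key words and phrases.* Inverse problems, modified output least-squares, convexity, Lie brackets, laminates.

## 1. Introduction

Many material properties have to be inferred from the solution of a partial differential equation in which they occur as coefficients. This is usually done by minimizing a functional that compares computed and measured states, and it is a great advantage if that functional is convex.

To fix ideas, consider the boundary value problems

$$-\nabla\cdot(q\nabla u_j)=f_j\ \text{ in }\Omega,\qquad u_j=0\ \text{ on }\partial\Omega,\qquad j=1,\dots,N, \tag{1.1}$$

where $\Omega\subset\mathbb R^d$ and $d\in\{2,3\}$. They describe, for example, $N$ experiments on a body with conductivity $q$. Let $U(q)$ be the vector of solutions and let $z$ be its measurement. The output least-squares (OLS) functional $\|U(q)-z\|^2$ is in general nonconvex. For data in $H^1$ there are convex alternatives. One is the equation error functional [1]. Another is

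$$q\mapsto\frac12\sum_j\int_\Omega q\,|\nabla(U_j(q)-z_j)|^2, \tag{1.2}$$

which is due to Knowles [14] and was extended by Gockenbach and Khan [9] as the modified output least-squares (MOLS) functional.

Jadamba, Khan, Kahler and Sama [13] studied (1.2) as a function of $a$ when $q=\sigma(a)$, with $\sigma(a)=a^3$ and $\sigma(a)=1/a$ as test cases. They found that its second derivative acquires a term involving $\sigma''$ that has no definite sign. It is natural to ask whether the loss of convexity is a defect of this functional or of the problem itself.

Convex formulations of other coefficient problems are known for finitely many unknowns [10] and on bounded sets of smooth functions [4]. Many stability estimates also rest on a priori bounds. Bonito et al. [5] obtain Hölder stability from $H^1$ data on classes of coefficients that are bounded in a Sobolev norm. Estimates using second derivatives of the data go back to [2, 20], and Lin and Lin [17] show that $H^2$ is the optimal Sobolev norm for Lipschitz stability in a related parabolic problem. It is also known that additional interior measurements can make the linearized problem elliptic [15].

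Without a priori bounds, oscillating coefficients cause instability [19]. For $N<d$, the closure in $H^1$ of a set of states is obtained by convexifying the set of coefficients (see [16, 22, 24]). This is the earlier work closest to ours, and it contains in essence our negative result for $H^1$ data.

Our aim is to determine how regular the data norm must be for a convex misfit in $a$ to exist. Let $z$ be the exact data, let $[X,X']=(X\cdot\nabla)X'-(X'\cdot\nabla)X$, and set

$$\begin{aligned}E_1&=\{x\in\Omega:\ \text{the vectors }\nabla z_j(x)\text{ span }\mathbb R^d\},\\ E_2&=\{x\in\Omega:\ \text{the vectors }\nabla z_j(x),\ [\nabla z_i,\nabla z_j](x)\text{ span }\mathbb R^d\}.\end{aligned}$$

Under the assumptions of Section 2, and if $\sigma''$ has no zeros, the critical Hölder exponent is

$$s^*=\begin{cases}1&\text{if }|\Omega\setminus E_1|=0,\\ 3/2&\text{if }|\Omega\setminus E_1|>0=|\Omega\setminus E_2|,\\ 2&\text{if }|\Omega\setminus E_2|>0.\end{cases}$$

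For affine $\sigma$ it is always $1$. Thus a single measurement needs one derivative of the data for a linear parameter and two for a nonlinear one.

The main work concerns the exponent $3/2$. It is suggested by the gain of half a derivative in linear subelliptic theory [12, 21]. That theory does not prove it, because it would require an $H^{1/2}$ bound on $q\nabla(U_j(q)-z_j)$, and we have no bound on any derivative of $q$. We show instead that the bracket of two gradient fields acts as an additional measurement.

## 2. Convex misfits and their minimizers

The following assumptions hold throughout. The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and smooth. The sources $f_j$ belong to $C^\infty(\overline\Omega)$, and $f_1>0$. The function $\sigma$ is smooth and positive on $[a_0,a_1]$, and $\sigma'$ has no zeros. The true parameter $a^\dagger:\overline\Omega\to(a_0,a_1)$ is smooth. We set

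$$A=\{a\in L^2(\Omega):a_0\le a\le a_1\},\quad u(a)=U(\sigma(a)),\quad p=\sigma(a^\dagger),\quad z=U(p).$$

Let $\beta=\sigma^{-1}$. A *coefficient* is a measurable function with values in $[\underline q,\overline q]=\sigma([a_0,a_1])$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\rightharpoonup$ for weak convergence in $L^2(\Omega)$. If $s=k+\gamma$ with $k$ an integer and $0\le\gamma<1$, then $C^s$ means $C^{k,\gamma}(\overline\Omega)$.

If a smooth function vanishes on a measurable set, then all its derivatives vanish almost everywhere on that set. Since $f_1>0$, it follows that $\nabla U_1(q)\ne0$ almost everywhere for every smooth coefficient $q$.

We begin with a weak continuity result.

**Lemma 2.1.** *If $q_n$ are coefficients and $U_1(q_n)\to z_1$ in $H^1$, then $q_n\rightharpoonup p$.*

*Proof.* Let $h$ be a weak limit point of $q_n-p$. Passing to the limit in (1.1) gives $\nabla\cdot(h\nabla z_1)=0$. By Friedrichs' commutator lemma [7, Lemma II.1], the mollifications $h_\epsilon$ satisfy $\nabla\cdot(h_\epsilon\nabla z_1)\to0$ in $L^1_{\rm loc}$. Since
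$$\nabla\cdot(|h_\epsilon|\nabla z_1)=\operatorname{sgn}(h_\epsilon)\,\nabla\cdot(h_\epsilon\nabla z_1),$$
we obtain $\nabla\cdot(|h|\nabla z_1)=0$. Testing with $z_1$ gives $\int|h||\nabla z_1|^2=0$, so $h=0$. $\square$

The data space $Z$ will be $C^s$ with $s>0$, $H^1$ or $H^2$, with values in $\mathbb R^N$. Let $A_Z$ be the set of Lipschitz functions $a\in A$ with $u(a)\in Z$. No bound is imposed on their Lipschitz constants.

**Definition 2.2.** A functional $\Phi:A\times Z\to[0,\infty)$ is a *convex misfit on $Z$* if

- (M1) $\Phi(\cdot,\tilde z)$ is convex and $L^2$-lower semicontinuous for every $\tilde z\in Z$;
- (M2) $\Phi(a,u(a))=0$ for every $a\in A_Z$;
- (M3) $\sup_{a\in A}|\Phi(a,\tilde z)-\Phi(a,z)|\to0$ as $\tilde z\to z$ in $Z$.

It is *identifying* if $a^\dagger$ is the only minimizer of $\Phi(\cdot,z)$.

On $H^1$, the OLS functional and the MOLS functional of [13] meet every requirement except possibly convexity. By Lemma 2.1, $a^\dagger$ is their only minimizer for the data $z$.

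Let $\mathcal N_Z$ be the closed convex hull in $L^2$ of all weak limits of sequences $b_n\in A_Z$ with $u(b_n)\to z$ in $Z$.

**Theorem 2.3.** *For every convex misfit $\Phi$ on $Z$, the function $\Phi(\cdot,z)$ vanishes on $\mathcal N_Z$. The functional*

$$\Phi_Z(a,\tilde z)=\sup_{\|\psi\|_2\le1}\ \inf_{b\in A_Z}\Big\{\|u(b)-\tilde z\|_Z+\int_\Omega\psi\,(a-b)\Big\}, \tag{2.1}$$

*which does not depend on $a^\dagger$, is a convex misfit, and $\Phi_Z(\cdot,z)$ vanishes only on $\mathcal N_Z$. Hence an identifying convex misfit on $Z$ exists if and only if $\mathcal N_Z=\{a^\dagger\}$.*

*Proof.* Let $b_n\in A_Z$, $b_n\rightharpoonup b$ and $u(b_n)\to z$. By (M2) and (M3), $\Phi(b_n,z)\to0$. By (M1), $\Phi(\cdot,z)$ is weakly lower semicontinuous and its zero set is closed and convex. This proves the first claim.

The functional (2.1) is finite, convex in $a$ and 1-Lipschitz in each variable. The choice $\psi=0$ shows that it is nonnegative, and the choice $b=a$ gives (M2).

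Let $a\in A\setminus\mathcal N_Z$. There are $\psi$ with $\|\psi\|_2=1$ and $c>0$ such that $\int\psi(a-b)\ge2c$ for all $b\in\mathcal N_Z$. By weak compactness, there is $\delta>0$ such that $\int\psi(a-b)\ge c$ whenever $b\in A_Z$ and $\|u(b)-z\|_Z\le\delta$. Using $t\psi$ in (2.1) gives
$$\Phi_Z(a,z)\ge\min\{tc,\ \delta-t\operatorname{diam}A\},$$
which is positive for small $t>0$. $\square$

We call $Z$ *stable* if every sequence of Lipschitz coefficients with $U(q_n)\to z$ in $Z$ converges to $p$ strongly in $L^2(\Omega)$.

**Corollary 2.4.** *Let $Z\subset H^1$. If $\sigma$ is affine, then $\mathcal N_Z=\{a^\dagger\}$. If $\sigma''$ has no zeros, then $\mathcal N_Z=\{a^\dagger\}$ if and only if $Z$ is stable.*

*Proof.* Let $U(q_n)\to z$ in $Z$. Lemma 2.1 gives $q_n\rightharpoonup p$, which settles the affine case. If $\sigma''$ has no zeros, neither has $\beta''$, and Taylor's formula gives
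$$\Big|\int_\Omega\big(\beta(q_n)-a^\dagger-\beta'(p)(q_n-p)\big)\Big|\ge c\,\|q_n-p\|_2^2 .$$
Thus $\beta(q_n)\rightharpoonup a^\dagger$ implies $q_n\to p$ in $L^2$. The converse is clear. $\square$

## 3. Stability without derivative bounds

We use two identities. Let $q$ be a Lipschitz coefficient, so that $w=U(q)\in H^2$. Fix $i,j$ and set

$$Y=[\nabla w_i,\nabla w_j],\qquad P=f_i\nabla w_j-f_j\nabla w_i,\qquad M_{kl}=q(\partial_lw_i\,\partial_kw_j-\partial_lw_j\,\partial_kw_i).$$

The product rule and (1.1) give the first formula below, and the antisymmetry of $M$ then gives the second:

$$qY_k=\sum_l\partial_lM_{kl}+P_k,\qquad \nabla\cdot(qY)=\nabla\cdot P. \tag{3.1}$$

The symmetry of second derivatives gives

$$Y=\sum_l\big(\partial_lw_i\,\nabla\partial_lw_j-\partial_lw_j\,\nabla\partial_lw_i\big). \tag{3.2}$$

By (3.1), $Y$ satisfies an equation of the same kind as the gradient of a solution. The next lemma, a form of Young's construction of the integral [23], shows that (3.2) is a gradient up to a controlled remainder.

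**Lemma 3.1.** *Let $B\Subset\Omega$ be a ball, $1/2<\gamma<1$ and $\alpha,\omega\in C^\gamma\cap H^1$. Then $\alpha\nabla\omega=\nabla\pi+R$ in $B$, where $\pi\in H^1(B)$ and*
$$\|\pi\|_{L^\infty(B)}+\|R\|_{L^\infty(B)}\le C\|\alpha\|_{C^\gamma}\|\omega\|_{C^\gamma}.$$

*Proof.* Normalize both Hölder norms to one. Let $\alpha_k,\omega_k$ be mollifications at scale $2^{-k}$, for $k\ge k_0(B)$. Then
$$\begin{aligned}\alpha_{k+1}\nabla\omega_{k+1}-\alpha_k\nabla\omega_k={}&(\alpha_{k+1}-\alpha_k)\nabla\omega_{k+1}-(\omega_{k+1}-\omega_k)\nabla\alpha_k\\&+\nabla\big(\alpha_k(\omega_{k+1}-\omega_k)\big).\end{aligned}$$
The first two terms are $O(2^{-k(2\gamma-1)})$, and the function under the last gradient is $O(2^{-k\gamma})$. Since $\alpha_k\nabla\omega_k\to\alpha\nabla\omega$ in $L^2(B)$, summation gives the decomposition, with $\alpha_{k_0}\nabla\omega_{k_0}$ included in $R$. Finally, $\nabla\pi=\alpha\nabla\omega-R\in L^2(B)$. $\square$

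Parts (i) and (iii) of the following result use standard arguments (compare [15] and [2]). The new part is (ii).

**Theorem 3.2.** *Let $q_n$ be Lipschitz coefficients.*

- (i) *If $U(q_n)\to z$ in $H^1$, then $q_n\to p$ in $L^2(E_1)$.*
- (ii) *If $U(q_n)\to z$ in $C^s$ for some $s>3/2$, then $q_n\to p$ in $L^2(E_2)$.*
- (iii) *If $U(q_n)\to z$ in $H^2$, then $q_n\to p$ in $L^2(\Omega)$.*

*Proof.* In each case $h_n=q_n-p\rightharpoonup0$ by Lemma 2.1. Call a smooth vector field $V$ *controlled* if $\nabla\cdot(h_nV)\to0$ in $H^{-1}_{\rm loc}(\Omega)$.

Suppose that $V_1,\dots,V_d$ are controlled and pointwise independent on a ball $B\Subset\Omega$. For $\chi\in C_c^\infty(B)$, write $\chi e_l=\sum_kc_{lk}V_k$ with $c_{lk}\in C_c^\infty(B)$. By Rellich's theorem, $\chi h_n$ and
$$\partial_l(\chi h_n)=\sum_k\big(c_{lk}\nabla\cdot(h_nV_k)+h_nV_k\cdot\nabla c_{lk}\big)$$
tend to zero in $H^{-1}(\mathbb R^d)$. By Plancherel's theorem, $\chi h_n\to0$ in $L^2$. As the $h_n$ are uniformly bounded, they tend to zero in $L^2$ on the open set where the controlled fields span $\mathbb R^d$.

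Each $\nabla z_j$ is controlled, because $\nabla\cdot(h_n\nabla z_j)=-\nabla\cdot\big(q_n\nabla(U_j(q_n)-z_j)\big)$. This proves (i).

For (ii), we show that each $Y=[\nabla z_i,\nabla z_j]$ is controlled. Let $Y,P,M$ correspond to $p$, and $Y_n,P_n,M_n$ to $q_n$. Put
$$W_n=Y_n-Y,\qquad D_n=q_nY_n-pY=q_nW_n+h_nY .$$
Fix a ball $B\Subset\Omega$ and $\gamma\in(1/2,1)$ with $1+\gamma\le s$. By (3.2), $W_n$ is a finite sum of products $\alpha\nabla\omega$ in which one of $\alpha,\omega$ is bounded in $C^\gamma$ and the other tends to zero in $C^\gamma$. Lemma 3.1 gives
$$W_n=\nabla\pi_n+R_n,\qquad \pi_n,R_n\to0\ \text{ uniformly on }B.$$

In particular, $W_n\to0$ and $pW_n\to0$ as distributions on $B$. Moreover, $M_n\rightharpoonup M$ and $P_n\to P$ uniformly, so (3.1) shows that $D_n\to0$ as distributions. Therefore

$$h_nW_n=D_n-h_nY-pW_n\to0\quad\text{as distributions on }B. \tag{3.3}$$

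By (3.1), the field $D_n-P_n+P$ is divergence free. Testing with $\chi^2\pi_n$, where $\chi\in C_c^\infty(B)$, gives
$$\int(D_n-P_n+P)\cdot\big(\chi^2(W_n-R_n)+2\chi\pi_n\nabla\chi\big)=0 .$$
Since $|D_n|\le C(1+|W_n|)$, it follows that $\int\chi^2D_n\cdot W_n=o(1)(1+\|\chi W_n\|_2)$. Applying (3.3) to the smooth test field $\chi^2Y$, we obtain
$$\underline q\,\|\chi W_n\|_2^2\le\int\chi^2D_n\cdot W_n-\int\chi^2Y\cdot h_nW_n=o(1)(1+\|\chi W_n\|_2).$$
Hence $W_n\to0$ in $L^2_{\rm loc}(\Omega)$. The identity $\nabla\cdot(h_nY)=\nabla\cdot(P_n-P-q_nW_n)$ now shows that $Y$ is controlled.

For (iii), let $u_n=U_1(q_n)$. Then $g_n=\nabla\cdot(h_n\nabla u_n)=\nabla\cdot(p\nabla(z_1-u_n))$ tends to zero in $L^2$. Testing $\nabla\cdot(|h_n|\nabla u_n)=\operatorname{sgn}(h_n)g_n$ with $u_n$ gives $\int|h_n||\nabla u_n|^2\to0$. Thus $\int|h_n||\nabla z_1|^2\to0$, so $h_n\to0$ in measure and hence in $L^2$. $\square$

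## 4. Oscillating coefficients

We now construct coefficients that stay away from $p$ while their states approach $z$. We need a version of Meyers' perturbation argument [18].

**Lemma 4.1.** *For $2<r<\infty$ there is $\theta_r\in(0,1/2)$, depending only on $r$ and $\Omega$, with the following property. If $q,h,v\in C^\infty(\overline\Omega)$, $q>0$, $|h|\le\theta_rq$ and $v=0$ on $\partial\Omega$, then*
$$\|v\|_{W^{1,r}}\le C(q,r,\Omega)\,\|\nabla\cdot((q+h)\nabla v)\|_{W^{-1,r}}.$$

*Proof.* The Laplacian is an isomorphism from $W_0^{1,r}$ onto $W^{-1,r}$, and
$$\Delta v=q^{-1}\nabla\cdot((q+h)\nabla v)-\nabla\cdot\big(\tfrac hq\nabla v\big)-\big(1+\tfrac hq\big)\nabla\log q\cdot\nabla v .$$
The middle term can be absorbed if $\theta_r$ is small. By Sobolev embedding, the $W^{-1,r}$ norm of the last term is at most $C\|\nabla v\|_{r_1}$ for some $r_1\in[2,r)$. This is at most $\delta\|\nabla v\|_r+C_\delta\|\nabla v\|_2$ for every $\delta>0$, and the energy estimate bounds $\|\nabla v\|_2$. $\square$

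Let $q$ be a smooth coefficient and $X_j=\nabla U_j(q)$. We say that a compact set $F\subset\Omega$ *carries phases of order $K$* if there are $\rho>0$ and functions $\phi_y\in C^\infty(B(y,\rho))$, $y\in F$, such that

- $|\nabla\phi_y|^{-1}$ and each derivative of $\phi_y$ are bounded uniformly in $y$;
- for every $j$, the derivatives of $X_j\cdot\nabla\phi_y$ of orders $0,\dots,K-1$ vanish at $y$.

If the $X_j$ span $\mathbb R^d$ at no point of $F$, then $F$ carries phases of order one. Indeed, we may take $\phi_y(x)=\xi_y\cdot x$, where $\xi_y$ is a unit vector orthogonal to all $X_j(y)$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and let $c_0=\frac12\int\chi^2$.

**Lemma 4.2.** *Let $K\ge1$ and $1\le s<2-\frac1{K+1}$. There is $\theta=\theta(s,K,\Omega)\in(0,1/2)$ with the following property. Let $q$ be a smooth coefficient, let $F$ carry phases of order $K$, and let $\tau\in C(\overline\Omega)$ satisfy $0\le\tau\le\theta q$. Then for small $\eta>0$ there are $h_\eta\in C_c^\infty(\Omega)$, supported within distance $2\eta$ of $F$, such that $|h_\eta|\le\tau$ and, as $\eta\to0$,*
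$$h_\eta\rightharpoonup0,\qquad\liminf\int_\Omega h_\eta^2\ge c_0\int_F\tau^2,\qquad U(q+h_\eta)\to U(q)\ \text{ in }C^s.$$

*Proof.* Choose $r$ so large that $\alpha=s-1+d/r<K/(K+1)$, and let $\theta=\theta_r$. Put $\epsilon=\eta^{K+1}$ and $\mu=\epsilon/\eta$.

Consider the open cubes $Q$ of the grid $\eta\mathbb Z^d$ that meet $F$. For each of them, choose $y\in Q\cap F$, set $\phi_Q=\phi_y$, and let $\chi_Q$ be the copy of $\chi$ rescaled to $Q$. With $t_Q=\inf_Q\tau$ and $t=\max\tau$, define

$$h=\sum_Qt_Q\,\chi_Q\sin(\phi_Q/\epsilon). \tag{4.1}$$

The function $v_j=U_j(q+h)-U_j(q)$ satisfies

$$-\nabla\cdot((q+h)\nabla v_j)=\nabla\cdot(hX_j)=\sum_Qt_Q\operatorname{Im}\big(b_Qe^{i\phi_Q/\epsilon}\big), \tag{4.2}$$

where $b_Q=\nabla\cdot(\chi_QX_j)+i\epsilon^{-1}\chi_QX_j\cdot\nabla\phi_Q$. By Taylor's formula, $|\nabla^m(X_j\cdot\nabla\phi_Q)|\le C_m\eta^{K-m}$ on $Q$. Thus, with $\nu_Q=\nabla\phi_Q/|\nabla\phi_Q|^2$,

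$$|\nabla^mb_Q|\le C_m\eta^{-1-m},\qquad|\nabla^m\nu_Q|\le C_m\eta^{-m}\qquad\text{on }Q. \tag{4.3}$$

We apply the identity

$$be^{i\phi_Q/\epsilon}=\nabla\cdot\big(-i\epsilon\,b\,\nu_Qe^{i\phi_Q/\epsilon}\big)+i\epsilon\,\nabla\cdot(b\,\nu_Q)\,e^{i\phi_Q/\epsilon} \tag{4.4}$$

three times, first to $b_Q$ and then to the successive remainders. Each application gains a factor $\mu$ in the remainder, and $\mu^2/\eta\to0$. We obtain

$$\nabla\cdot(hX_j)=\nabla\cdot G+G_0,\qquad|G|+|G_0|\le Ct\mu,\qquad|\nabla G|\le Ct/\eta, \tag{4.5}$$

with $G$ and $G_0$ supported in the cubes. Consequently,

$$\|v_j\|_{W^{1,r}}\le Ct\mu,\qquad\|v_j\|_{W^{2,r}}\le C\|\Delta v_j\|_r\le Ct/\eta . \tag{4.6}$$

The first bound is Lemma 4.1. The second follows from the first by expanding (4.2) and using $|\nabla(q+h)|\le C/\epsilon$. The Gagliardo–Nirenberg and Morrey inequalities now give
$$\|v_j\|_{C^s}\le C\|v_j\|_{W^{1,r}}^{1-\alpha}\|v_j\|_{W^{2,r}}^{\alpha}\le C\eta^{K(1-\alpha)-\alpha}\to0 .$$

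Finally, (4.4) gives $\int\psi\chi_Q^ke^{ik\phi_Q/\epsilon}=O(\mu|Q|)$ for smooth $\psi$ and $k=1,2$. Hence

$$h\rightharpoonup0,\qquad\int h^2=(c_0+o(1))\sum_Qt_Q^2|Q|. \tag{4.7}$$

Since the cubes cover $F$ up to a null set and $\tau$ is uniformly continuous, the lemma follows. $\square$

**Theorem 4.3.** *The space $C^s$ is not stable if $|\Omega\setminus E_1|>0$ and $1\le s<3/2$, or if $|\Omega\setminus E_2|>0$ and $1\le s<2$.*

*Proof.* We apply Lemma 4.2 with $q=p$ and a small constant $\tau>0$. In the first case, any compact subset of $\Omega\setminus E_1$ of positive measure carries phases of order one. In the second case, it suffices to find a compact set of positive measure that carries phases of every order. Write $X_j=\nabla z_j$.

Suppose first that on a set $S$ of positive measure we have $X_1\neq0$ and all $X_j$ are parallel to $X_1$. Near a density point in $S$, the flow box theorem gives a smooth $\phi$ with $\nabla\phi\ne0$ and $X_1\cdot\nabla\phi=0$. There, the functions $X_j\cdot\nabla\phi$ vanish on $S$, hence to infinite order almost everywhere on $S$. We take for $F$ a compact set of such points with positive measure, and $\phi_y=\phi$.

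Otherwise $d=3$, since $X_1\ne0$ almost everywhere. After renumbering, there is a set $S$ of positive measure on which $X_1,X_2$ are independent and their span contains all $X_j$ and $[X_1,X_2]$. Near a density point in $S$, choose coordinates $\zeta$, centered at that point, in which
$$X_1=\partial_1,\qquad X_2=k_1\partial_1+k_2(\partial_2+b\,\partial_3),\qquad k_2\ne0 .$$
Write each $X_j$ as a combination of $X_1$ and $X_2$ plus $c_j\partial_3$. The functions $\partial_1b$ and $c_j$ vanish on $S$. Choose a compact set $F\subset S$ of positive measure, close to the origin, on which they vanish to infinite order.

For $y\in F$, let $\phi_y(\zeta_2,\zeta_3)$ solve
$$\partial_2\phi_y+b(y_1,\zeta_2,\zeta_3)\,\partial_3\phi_y=0,\qquad\phi_y(0,\zeta_3)=\zeta_3 .$$
On a fixed neighborhood of the origin, these functions depend smoothly on $y_1$ and satisfy $\partial_3\phi_y\ge1/2$. Moreover,
$$X_1\phi_y=0,\qquad X_2\phi_y=k_2\,\partial_3\phi_y\int_{y_1}^{\zeta_1}\partial_1b(\lambda,\zeta_2,\zeta_3)\,d\lambda .$$
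Thus every $X_j\phi_y$ vanishes to infinite order at $y$. $\square$

Below the exponent one, neither the choice of $\sigma$ nor the number of measurements matters.

**Theorem 4.4.** *If $0<s<1$, then $\mathcal N_{C^s}\ne\{a^\dagger\}$.*

*Proof.* Choose $r$ with $s<1-d/r$. Choose a ball $B\Subset\Omega$ and constants $q_\pm$ with $q_-<p<q_+$ on $\overline B$. We may arrange that $q_+-q_-\le\theta_r\underline q$ and that $p\pm(q_+-q_-)$ are coefficients. For $c\in\{(d-1)q_-,(d-1)q_+\}$, define $\lambda_c:B\to(0,1)$ by
$$\frac1{p+c}=\frac{\lambda_c}{q_++c}+\frac{1-\lambda_c}{q_-+c},\qquad\text{that is,}\qquad\lambda_c=\frac{(p-q_-)(q_++c)}{(q_+-q_-)(p+c)}.$$

We use the attainability of the Hashin–Shtrikman bounds [11], in the following local form [3, Theorems 2.1.2 and 2.2.13]: for each of these values of $c$ there are characteristic functions $\chi_n\rightharpoonup\lambda_c$ such that $q_n=q_-+(q_+-q_-)\chi_n$ H-converges to $p$ in $B$. Extend $q_n$ by $p$. Since H-convergence is local, $U(q_n)\to z$ weakly in $H^1$.

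Mollifying $q_n-p$ on a sufficiently fine scale makes $q_n$ smooth and changes neither this limit nor the weak limit of $\beta(q_n)$. Lemma 4.1 then bounds $U(q_n)$ in $W^{1,r}$, so $U(q_n)\to z$ in $C^s$. On $B$,
$$\beta(q_n)\rightharpoonup\lambda_c\,\beta(q_+)+(1-\lambda_c)\,\beta(q_-).$$
The two values of $c$ give different functions $\lambda_c$, hence two different elements of $\mathcal N_{C^s}$. $\square$

## 5. The endpoint for two measurements

In this section $d=3$ and $N=2$, and $[\cdot]_{1/2}$ is the Hölder seminorm on $\overline\Omega$. At $s=3/2$ we superpose oscillations on many widely separated scales. Their variances add up, while their Hölder seminorms do not.

Suppose that $\nabla z_1$ and $\nabla z_2$ are independent on the closure of a ball $B\Subset\Omega$. Fix $t_0\in(0,\theta_8\underline q\,]$ such that $p\pm t_0$ are coefficients. Let $\mathcal G$ be the set of smooth $q$ with $|q-p|\le t_0$ and $\|U(q)-z\|_{C^1}\le\delta_0$. Here $\delta_0>0$ is so small that $|\nabla U_1(q)\times\nabla U_2(q)|$ has a positive lower bound on $B$, uniform over $\mathcal G$.

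The point of the next lemma is that its constants depend on the derivatives of $q$ only through a bound for the bracket.

**Lemma 5.1.** *There are $c_*,C_*>0$ with the following property. Let $q\in\mathcal G$, $w=U(q)$, $\Lambda\ge1$ and $0<t\le c_*$. Let $F\subset B$ be a compact set on which $|[\nabla w_1,\nabla w_2]|\le\Lambda$ and $|q-p|\le t_0/2$. Then for small $\eta$ there are $h=h_\eta\in C_c^\infty(B)$ with $|q+h-p|\le t_0$ such that, for $v=U(q+h)-w$ and $\eta\to0$,*

- (a) *$h\rightharpoonup0$ and $\liminf\int h^2\ge c_*t^2|F|$;*
- (b) *$\|v\|_{C^1}\to0$ and $\limsup\|[\nabla v_1,\nabla v_2]\|_2\le C_*t^2\Lambda$;*
- (c) *$\limsup\,[\nabla v]_{1/2}\le C_*t\sqrt\Lambda$.*

*Proof.* Constants $C$ are independent of $q,\Lambda,t$ and $F$. The required smallness of $\eta$ may depend on all of them.

For $y\in F$, let $\xi$ be a unit normal to the vectors $X_j=\nabla w_j(y)$. Define a symmetric matrix $T$ on the basis $X_1,X_2,\xi$ by
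$$T\xi\cdot\xi=0,\qquad TX_j\cdot\xi=-D^2w_j\,\xi\cdot\xi,\qquad TX_j\cdot X_i=-\tfrac12(D^2w_jX_i+D^2w_iX_j)\cdot\xi,$$
with the Hessians evaluated at $y$. Put
$$\phi_y(x)=\xi\cdot(x-y)+\tfrac12T(x-y)\cdot(x-y),\qquad g_j=\nabla w_j\cdot\nabla\phi_y .$$
At $y$ we have $g_j=0$, $\nabla g_j\cdot\xi=0$ and $\nabla g_j\cdot X_i=\frac12[\nabla w_i,\nabla w_j]\cdot\xi$. Thus $|\nabla g_j(y)|\le C\Lambda$. For each $m$ and small $\eta$, it follows that $|\nabla^mg_j|\le C\Lambda\eta^{1-m}$ within distance $2\eta$ of $y$.

Define $h$ by (4.1) with these phases, with $\epsilon=\Lambda\eta^2$, and with arbitrary amplitudes $t_Q\in[0,t]$. Again let $\mu=\epsilon/\eta$. If $c_*\le t_0/4$, then $|q+h-p|\le t_0$ for small $\eta$. The bounds (4.3) and (4.5) hold with uniform constants. So does (4.6) for $r=8$, since Lemma 4.1 applies to the fixed function $p$ and the perturbation $q+h-p$. Therefore
$$\|v\|_{C^1}\le Ct\mu^{5/8}\eta^{-3/8}\to0,\qquad\|[\nabla v_1,\nabla v_2]\|_2\le Ct^2\mu/\eta=Ct^2\Lambda,$$
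which is (b).

We next show that

$$S_Q:=\max_{\operatorname{supp}\chi_Q}|\nabla v|\le C\Big(\frac1{|Q|}\int_Q|\nabla v|^2\Big)^{1/2}+Ct\mu . \tag{5.1}$$

The argument is the one used for laminates in [6]. Rescale $Q$ to the unit cube and $v_j$ to $V=v_j/\eta$. Introduce coordinates $\zeta$ in which $\zeta'=(\zeta_1,\zeta_2)$ is the projection onto $\xi^\perp$ and $\zeta_3=\phi_Q/\eta$. For small $\eta$, this change of variables is close to a rigid motion in any fixed $C^m$ norm. Equations (4.2) and (4.5) become
$$-\nabla\cdot(\mathsf A\nabla V+\widetilde G)=\widetilde G_0,$$
with $\mathsf A$ uniformly elliptic. The rapidly oscillating factors depend only on $\zeta_3$. Hence the $\zeta'$-derivatives of order at most three are bounded by $C$ for $\mathsf A$, and by $Ct\mu$ for $\widetilde G$ and $\widetilde G_0$.

Differentiate the equation in $\zeta'$ and apply Caccioppoli's inequality repeatedly. This bounds the $\zeta'$-derivatives of $\nabla V$ up to order three, locally in $L^2$, by the right side of (5.1). The equation also expresses the $\zeta_3$-derivative of $\Theta=(\mathsf A\nabla V+\widetilde G)_3$ through $\zeta'$-derivatives and $\widetilde G_0$. Thus $\partial_1V$, $\partial_2V$ and $\Theta$ obey the same local bound in $H^1_{\zeta_3}(H^2_{\zeta'})$, which embeds in $L^\infty$. Solving the definition of $\Theta$ for $\partial_3V$ gives (5.1).

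The energy estimate and (4.5) give $\|\nabla v\|_2^2\le Ct^2\mu^2\sum_Q|Q|$. By (5.1) and Chebyshev's inequality, there is a uniform constant $C_1$ such that $S_Q\le C_1t\mu$ for at least half of the cubes, whatever the amplitudes are.

We now choose the amplitudes. Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For fixed $\eta$, the map
$$(t_Q)_Q\mapsto\big(t\,\psi(S_Q/(C_1t\mu))\big)_Q$$
is continuous, so Brouwer's theorem provides a fixed point. At this point $t_Q=t$ for at least half of the cubes, and (4.7) gives (a). In addition,

$$|\nabla v|\le2C_1t\mu\quad\text{on }\operatorname{supp}h. \tag{5.2}$$

To prove (c), let $\Gamma=h\nabla v_j+G$. By (4.2), (4.5) and (b), both $\Gamma$ and $\Delta v_j+\nabla\cdot(\Gamma/q)$ tend to zero uniformly. The Schauder estimate for the Dirichlet Laplacian with data in divergence form [8, Theorem 8.33] gives
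$$[\nabla v_j]_{1/2}\le C[\Gamma]_{1/2}+o(1).$$
We have $[G]_{1/2}\le Ct\mu\epsilon^{-1/2}=Ct\sqrt\Lambda$ and $[h]_{1/2}\le Ct\epsilon^{-1/2}$. By (5.2),
$$[h\nabla v_j]_{1/2}\le[h]_{1/2}\max_{\operatorname{supp}h}|\nabla v_j|+t[\nabla v_j]_{1/2}\le Ct^2\sqrt\Lambda+t[\nabla v_j]_{1/2}.$$
The last term can be absorbed if $c_*$ is small, and (c) follows. $\square$

**Theorem 5.2.** *If $d=3$ and $N=2$, then $C^{3/2}$ is not stable.*

*Proof.* If $\nabla z_1$ and $\nabla z_2$ are nowhere independent, then $E_2$ is empty and Theorem 4.3 applies. Otherwise choose $B$ as above, and fix $0<\delta\le\min\{\delta_0,c_*,1\}$.

Starting from $q_0=p$, we construct $q_k\in\mathcal G$ such that $w^k=U(q_k)$ and $Y_k=[\nabla w_1^k,\nabla w_2^k]$ satisfy

$$\|w^k-z\|_{C^1}<\delta,\qquad[\nabla(w^k-z)]_{1/2}<2C_*\delta, \tag{5.3}$$

$$Y_k=\nabla\pi_k+R_k,\qquad\|\pi_k\|_2+\|R_k\|_2\le C_2(k+1), \tag{5.4}$$

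where $C_2=\max\{\|Y_0\|_2,C_*+1\}$ and $\pi_0=0$. We stop as soon as $\|q_k-p\|_2^2>t_0^2|B|/16$.

Suppose that we have not stopped at step $k$. Then $|q_k-p|\le t_0/2$ outside a set of measure at most $|B|/4$. By (3.1),
$$\nabla\cdot(q_k\nabla\pi_k)=\nabla\cdot(P_k-q_kR_k)$$
with $P_k$ uniformly bounded. Caccioppoli's inequality gives $\|Y_k\|_{L^2(B)}\le C(k+1)$. Hence there is $C_3\ge1$, independent of $k$ and $\delta$, such that $|Y_k|\le\Lambda:=C_3(k+1)$ on $B$ outside a set of measure at most $|B|/4$. Choose a compact $F\subset B$ with $|F|\ge|B|/3$ that avoids both exceptional sets. Apply Lemma 5.1 with $t=\delta/\sqrt\Lambda$, and set $q_{k+1}=q_k+h_\eta$ for a sufficiently small $\eta$.

To check (5.3), let $e=\nabla(w^k-z)$, which is smooth. At distances below $\rho$, the Hölder quotient of $e$ is $O(\rho^{1/2})$. At distances above $\rho$, that of $\nabla v$ is at most $2\rho^{-1/2}\|\nabla v\|_\infty$. Letting $\eta\to0$ and then $\rho\to0$, we get
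$$\limsup_{\eta\to0}\,[e+\nabla v]_{1/2}\le\max\{[e]_{1/2},\,C_*\delta\}<2C_*\delta .$$
Together with $\|v\|_{C^1}\to0$, this gives (5.3) for $k+1$.

To check (5.4), write
$$Y_{k+1}-Y_k=[\nabla w_1^k,\nabla v_2]-[\nabla w_2^k,\nabla v_1]+[\nabla v_1,\nabla v_2].$$
For scalar functions, $[\nabla w,\nabla v]=\nabla(\nabla w\cdot\nabla v)-2D^2w\,\nabla v$. Thus the first two terms add only $o(1)$ to $\pi_k$ and $R_k$. The last term has $L^2$ norm at most $C_*\delta^2+o(1)$, and we add it to $R_k$. This gives (5.4) for $k+1$.

Finally, part (a) of the lemma allows us to arrange that
$$\|q_{k+1}-p\|_2^2\ge\|q_k-p\|_2^2+\frac{c_*\delta^2|B|}{4C_3(k+1)} .$$
Since the harmonic series diverges, the construction stops. Its last coefficient satisfies $\|q-p\|_2^2>t_0^2|B|/16$ and $\|U(q)-z\|_{C^{3/2}}\le C\delta$. As $\delta$ can be taken arbitrarily small, $C^{3/2}$ is not stable. $\square$

## 6. Existence and nonexistence of convex misfits

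We can now answer the question raised in the introduction.

**Theorem 6.1.** *Let the assumptions of Section 2 hold and let $s>0$. If $\sigma$ is affine, an identifying convex misfit on $C^s$ exists if and only if $s\ge1$. If $\sigma''$ has no zeros, the following statements hold.*

- (i) *If $|\Omega\setminus E_1|=0$, such a misfit exists if and only if $s\ge1$.*
- (ii) *If $|\Omega\setminus E_1|>0=|\Omega\setminus E_2|$, it exists for $s>3/2$ and does not exist for $s<3/2$. If $d=3$ and $N=2$, it does not exist for $s=3/2$ either.*
- (iii) *If $|\Omega\setminus E_2|>0$, in particular if $N=1$, it exists if and only if $s\ge2$.*

*In the existence statements, $C^1$ and $C^2$ may be replaced by $H^1$ and $H^2$.*

*Proof.* By Theorem 2.3, we must decide whether $\mathcal N_Z=\{a^\dagger\}$. For $s<1$ this fails by Theorem 4.4. For $Z\subset H^1$, Corollary 2.4 settles the affine case and reduces the others to the stability of $Z$. Theorem 3.2 gives the positive statements, and Theorems 4.3 and 5.2 give the negative ones. $\square$

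The next result measures what convexity loses. Let $\ell$ be the affine function that agrees with $\beta$ at $\underline q$ and $\overline q$.

**Theorem 6.2.** *Suppose that $\sigma''$ has no zeros. Assume either that $N<d$ and $1\le s<3/2$, or that $N=1$ and $1\le s<2$. Then*
$$\mathcal N_{C^s}=\mathcal N_{H^1}=\big\{a\in A:\ a(x)\text{ lies between }a^\dagger(x)\text{ and }\ell(p(x))\text{ for a.e. }x\big\}.$$

*Proof.* Clearly $\mathcal N_{C^s}\subset\mathcal N_{H^1}$. The planar region between the graphs of $\beta$ and $\ell$ is closed and convex, so weak limits of pairs $(q_n,\beta(q_n))$ take their values in it. By Lemma 2.1, $\mathcal N_{H^1}$ is contained in the set on the right.

For the converse, let $O\subset\Omega$ be open and nonempty, and put $\Psi(q)=(q-\underline q)(\overline q-q)$. For $\delta>0$, let $\mathcal Q_\delta$ consist of the smooth functions $q:\overline\Omega\to(\underline q,\overline q)$ with $q=p$ outside $O$ and $\|U(q)-z\|_{C^s}<\delta$. We claim that
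$$m:=\inf_{q\in\mathcal Q_\delta}\int_O\Psi(q)=0 .$$

Let $q\in\mathcal Q_\delta$. If $N<d$, every compact subset of $O$ carries phases of order one. If $N=1$, every compact subset of $O\cap\{\nabla U_1(q)\ne0\}$ carries phases of every order, namely first integrals on finitely many flow boxes. Under either hypothesis, $O$ is exhausted up to a null set by compact sets $F$ to which Lemma 4.2 applies.

Take $\tau=t\Psi(q)$, where $t>0$ is independent of $q$ and so small that $t\max\Psi\le\theta\underline q$ and $t(\overline q-\underline q)<1$. Then $q+h_\eta\in\mathcal Q_\delta$ for small $\eta$. Since $\Psi(q+h)=\Psi(q)+\Psi'(q)h-h^2$, letting $\eta\to0$ and exhausting $O$ gives
$$m\le\int_O\Psi(q)-c_0t^2\int_O\Psi(q)^2\le\int_O\Psi(q)-\frac{c_0t^2m^2}{|O|}.$$
Taking the infimum over $q$ proves the claim.

Choose $q_n\in\mathcal Q_{1/n}$ with $\int_O\Psi(q_n)\to0$. Since $|\beta-\ell|\le C\Psi$ and $q_n\rightharpoonup p$,
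$$\beta(q_n)\rightharpoonup a^\dagger+\mathbf 1_O\,(\ell(p)-a^\dagger).$$
The closed convex hull of the functions $\mathbf 1_O$ consists of all measurable functions with values in $[0,1]$. This proves the remaining inclusion. $\square$

## 7. Examples

All three exponents occur. Let $\Omega$ be the unit ball of $\mathbb R^3$, let $p=1$, and let $z_1=1-|x|^2$, so that $f_1=6$. Take $z_2=z_1w$ and $f_2=-\Delta z_2$. A direct computation gives
$$\det\big(\nabla z_1,\nabla z_2,[\nabla z_1,\nabla z_2]\big)=4z_1^2\det(x,\nabla w,D^2w\,x).$$
For $w=x_1+x_2^2$ this equals $8z_1^2x_2x_3$. If $\sigma''$ has no zeros, an identifying convex misfit on $C^s$ therefore exists exactly for $s>3/2$. For $w=x_1$ the determinant vanishes identically, and such a misfit exists exactly for $s\ge2$. Adding $z_3=z_1x_2$ to the latter pair gives $\det(\nabla z_1,\nabla z_2,\nabla z_3)=-2z_1^2x_3$, and the condition becomes $s\ge1$.

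Next consider the nonlinear maps tested in [13], with $N=1$, $[a_0,a_1]=[1,2]$ and $a^\dagger=3/2$. Let $\Phi$ be any convex misfit on $H^1$, or on $C^s$ with $1\le s<2$. By Theorem 6.2, $\Phi(\cdot,z)$ is minimized by every function with values in
$$[75/56,\,3/2]\quad\text{if }\sigma(a)=a^3,\qquad\qquad[3/2,\,5/3]\quad\text{if }\sigma(a)=1/a .$$

A Tikhonov penalty need not remove this ambiguity. For $\sigma(a)=a^3$ and any $\kappa>0$, a minimizer of $\Phi(\cdot,z)+\kappa\|\cdot\|_{H^k}^2$ has $H^k$ norm at most that of the constant $75/56$. These minimizers cannot converge to $a^\dagger$ in $L^2$ as $\kappa\to0$, although the data are exact.

## 8. Concluding remarks

For scalar diffusion with fewer measurements than dimensions, the loss of convexity found in [13] belongs to the problem. If $\sigma''$ has no zeros, no convex misfit on $H^1$ identifies the parameter. Convexity can be regained with more measurements or a stronger data norm, and Theorem 6.1 gives the exchange between the two.

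The positive results assert existence only, since evaluating (2.1) requires a global minimization. We have not settled the endpoint $s=3/2$ in Theorem 6.1(ii) for $N\ge3$, nor whether Theorem 3.2(ii) remains true with $H^s$ in place of $C^s$. It would also be of interest to study the same question for linear elasticity.
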